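# Regularized learning in Banach spaces of bandlimited functions: representation and differential transcendence of the minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The representer theorem in a reproducing kernel Banach space describes the dual element of a minimizer. We ask what the minimizer itself is in the space of bandlimited $L^p$ functions, $1<p<\infty$. For any finite set of real samples, we obtain an exact normal form of the minimizer at infinity and its sharp rate of decay. Generically, the minimizer is a single kernel section up to an analytic change of variable and amplitude near infinity. Our main result is that for $p\ne2$ no nonzero minimizer satisfies an algebraic differential equation, whatever the data. In particular, the reproducing kernel is differentially transcendental.

**Keywords** Reproducing kernel Banach spaces · Representer theorems · Paley–Wiener spaces · Minimal norm interpolation · Differential transcendence

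## 1 Introduction

A learning scheme is easiest to understand when its output can be written down. Let $1<p<\infty$ and $\tau>0$. Denote by $\mathbb E^p_\tau$ the space of entire functions of exponential type at most $\tau$ that are real on $\mathbb R$ and have finite norm $\|f\|$ in $L^p(\mathbb R)$. Given distinct real nodes $\mathbf x=(x_j:j\in\mathbb N_n)$, where $\mathbb N_n:=\{1,\dots,n\}$, and outputs $\mathbf y\in\mathbb R^n$, consider

$$\inf\{\mathcal L_{\mathbf y}(f(\mathbf x))+\lambda\phi(\|f\|):f\in\mathbb E^p_\tau\}.\tag{1}$$

Here $\mathcal L_{\mathbf y}$ is any loss function, $\lambda>0$, and $\phi$ is strictly increasing. For $p=2$, the classical representer theorem [9] says that a minimizer is a linear combination of the functions $\sin\tau(z-x_j)/(z-x_j)$.

Zhang and Zhang [14], building on [13], extended the representer theorem to reproducing kernel Banach spaces (RKBS). Their theorem expresses the *dual element* of a minimizer as a combination of point evaluations. They give two examples of RKBS. In the first, the kernel is explicit and the duality mapping can be inverted by a formula. The second is $\mathbb E^p_\tau$, for which they give no such formulas. This suggests a question.

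*What functions does (1) produce when $p\neq2$? How are they related to the kernel, and do they have a closed form for at least some exponents and data?*

There are reasons to expect closed forms. In the Hardy space $H^p$, minimal norm interpolants are products of powers of rational functions [11]; see [7] for an RKBS treatment. For bandlimited functions with $p=1$ and one node, the minimizer satisfies a third order linear differential equation [2], and this extends to radial extremal functions in higher dimensions [6].

For $1<p<\infty$, the closest work concerns one node, where the minimizer is a multiple of a kernel section. This function was studied systematically in [4], and an asymptotic expansion of its zeros was obtained in [3]. The preprint [12] describes it through a conformal map, compares that map with a periodic one, and proves the monotonicity conjecture of [4].

The purpose of this paper is to answer the question for any number of nodes. We attach to each nonzero minimizer $f$ an integer $m\in\mathbb N_n$, its index, and prove the following.

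- The oscillations of $f$ decay exactly like $|x|^{-2m/p}$.
- If $m=1$, which is the generic case, then $f(z)=a(z)G(0,b(z))$ outside a disc. Here $G$ is the kernel, and $a(z)$ and $b(z)-z$ are holomorphic at infinity.
- If $p\ne2$, then $f$ satisfies no algebraic differential equation.

The last statement has no exceptional exponents or data. To our knowledge it is new even for one node. For one node we claim no novelty for the conformal method of Sects. 3 and 4 or for the resulting asymptotics, for which see [3,12].

Section 2 collects basic facts, and Sect. 3 derives a differential identity from the representer theorem. The first two statements are proved in Sect. 4 and the third in Sect. 5.

## 2 The RKBS of bandlimited functions

After a dilation we may take $\tau=1$, and we write $\mathbb E^p:=\mathbb E^p_1$. Let $\mathbb C_+$ be the upper half-plane. A limit as $z\to\infty$ is called *nontangential* if it is uniform in every sector $\varepsilon\le\arg z\le\pi-\varepsilon$.

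We use the following standard facts [10]. Functions in $\mathbb E^p$ are bounded on $\mathbb R$, and differentiation is a bounded operator on $\mathbb E^p$. If $f\in\mathbb E^p$ has type exactly $1$ and finitely many nonreal zeros, then it has infinitely many zeros on each real half-axis, and $\log|f(z)|=\operatorname{Im}z+o(|z|)$ nontangentially.

The semi-inner product on $\mathbb E^p$ is $[h,f]=\|f\|^{2-p}\int h|f|^{p-2}f$. Hence the representer theorem [14, Theorem 2] says that a minimizer $f$ of (1) satisfies

$$\int_{\mathbb R}h(t)|f(t)|^{p-2}f(t)\,dt=\sum_{j\in\mathbb N_n}c_jh(x_j),\qquad h\in\mathbb E^p,\tag{2}$$

for some $\mathbf c\in\mathbb R^n$. By linearity, (2) also holds for complex combinations of such $h$.

We call a nonzero $f\in\mathbb E^p$ *extremal* if it satisfies (2) for some nodes and coefficients. These functions are exactly the nonzero minimal norm interpolants. The s.i.p. reproducing kernel $G$ is defined by $h(x)=[h,G(x,\cdot)]$, so $G(0,\cdot)$ is extremal with the single node $0$.

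As in the one-node theory [4], we obtain information by testing (2) with functions built from $f$.

**Lemma 1** *An extremal function $f$ has type exactly $1$, and all but finitely many of its zeros are real and simple. Moreover, $f'/f\to-i$ nontangentially.*

*Proof* Set $S(z):=\prod_j(z-x_j)$. If the type is less than $1$, let $h:=fS^2(z^{-1}\sin\varepsilon z)^{2n}$ with $\varepsilon$ small. If infinitely many zeros are nonreal or multiple, then $f$ is divisible by a polynomial $Q$ of degree $2n$ that is nonnegative on $\mathbb R$ and nonzero at the nodes, and we let $h:=fS^2/Q$.

In either case $h$ is a nonzero element of $\mathbb E^p$ that vanishes at the nodes, and $hf\ge0$ on $\mathbb R$. This contradicts (2). The last assertion follows from gradient estimates for the harmonic function $\log|f|-\operatorname{Im}z$. □

## 3 A differential identity

Fix an extremal function $f$ and introduce

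$$R(z):=\frac1\pi\sum_{j\in\mathbb N_n}c_j\left(\frac{f(x_j)}{(z-x_j)^2}+\frac{pf'(x_j)}{z-x_j}\right),\tag{3}$$

$$H(z):=\frac1{\pi i}\left(\int_{\mathbb R}\frac{|f(t)|^p}{t-z}\,dt-\sum_{j\in\mathbb N_n}\frac{c_jf(x_j)}{x_j-z}\right),\qquad z\in\mathbb C_+.$$

Since $\sum_jc_jf(x_j)=\|f\|^p>0$, the rational function $R$ has at least one double pole. The function $|f|^p$ is bounded, integrable and Lipschitz on $\mathbb R$. Thus $H$ is bounded near infinity and extends continuously to $\mathbb R$ minus the nodes, where $\operatorname{Re}H=|f|^p$.

**Theorem 1** (Differential identity) *In $\mathbb C_+$ there holds*

$$H'-p\frac{f'}{f}H=iR.\tag{4}$$

*Moreover, $R(z)\sim\rho z^{-2m}$ as $z\to\infty$, for some $\rho>0$ and $m\in\mathbb N_n$.*

*Proof* Apply (2) to $h(t):=(f(z)f'(t)-f'(z)f(t))/(t-z)$ to get

$$f(z)\left(\frac1p\int_{\mathbb R}\frac{(|f|^p)'(t)}{t-z}\,dt+\sum_j\frac{c_jf'(x_j)}{z-x_j}\right)=\pi i f'(z)H(z).$$

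Integration by parts shows that the integral equals $\pi iH'(z)+\sum_jc_jf(x_j)(z-x_j)^{-2}$. This gives (4).

For a simple real zero $s$ of $f$ that is not a node, set $e_s(t):=1/(t-s)$. On the span of these functions consider the form

$$B(u,v):=\int_{\mathbb R}uv|f|^p\,dt-\sum_jc_jf(x_j)u(x_j)v(x_j).$$

The integrals converge because $p>1$. Testing (2) with $fe_se_{s'}$ gives $B(e_s,e_{s'})=0$ for $s\ne s'$. Testing with $(fe_s)'$ and integrating by parts gives

$$(p-1)B(e_s,e_s)=\pi R(s).$$

Among any $n+1$ of the $e_s$, some nontrivial combination $u$ vanishes at all the nodes, and then $B(u,u)>0$. So $R(s)\le0$ for at most $n$ of these zeros. It follows that $R$ is positive near both $+\infty$ and $-\infty$. As $R$ vanishes at infinity and has degree at most $2n$, the last assertion follows. □

We call $m$ the *index* of $f$. The section $G(0,\cdot)$ has index $1$, with $R(z)=G(0,0)^{p/2}/(\pi z^2)$.

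From now on, $r$ is a large number that may be increased when needed. We assume that $f(\pm r)\neq0$ and that the disc $|z|<r$ contains the nodes, the zeros of $R$, and the nonreal or multiple zeros of $f$. On $D_r:=\{z\in\mathbb C_+:|z|>r\}$ we fix a branch of $\log f$ and set $W:=Hf^{-p}$. Then (4) becomes

$$W'=iRf^{-p}.\tag{5}$$

**Lemma 2** *We have $H/R\to1/p$ nontangentially, and $\operatorname{Re}(H/R)>0$ in $D_r$ for large $r$.*

*Proof* Since $W\to0$ nontangentially, integrating (5) upwards yields

$$\frac{H(z)}{R(z)}=\int_0^\infty\frac{R(z+iv)}{R(z)}\left(\frac{f(z)}{f(z+iv)}\right)^pdv.$$

By Lemma 1 and dominated convergence, the nontangential limit is $\int_0^\infty e^{-pv}dv=1/p$.

The harmonic function $u:=\operatorname{Re}(H/R)$ is $O(|z|^{2m})$ in $D_r$ and is nonnegative on the real part of the boundary. Apply the Phragmén–Lindelöf principle in two sectors of opening less than $\pi/(2m)$ adjacent to the real axis. Together with the limit just found, it shows that $u$ is bounded below.

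Transfer $u$ to $\mathbb C_+$ by $w=z+r^2/z$. Being bounded below, and bounded on the imaginary axis, it is the Poisson integral of its boundary function $u_0$. This function is continuous, and nonnegative outside $[-2r,2r]$. It is not integrable, since otherwise $u$ would tend to $0$ along the imaginary axis. Hence $\int_{-M}^Mu_0>0$ for some $M>2r$. As $w\to\infty$, the Poisson kernel is $(1+o(1))\operatorname{Im}w/(\pi|w|^2)$ uniformly on $[-M,M]$. Therefore $u>0$ for large $|w|$. □

## 4 Representer theorems

We compare $W$ with the corresponding function for the cosine. Set

$$\gamma_p:=\int_0^\infty\frac{dv}{\cosh^pv},\qquad W_0(s):=\frac1{\gamma_p}\int_0^\infty\frac{dv}{\cos^p(s+iv)},\quad s\in\mathbb C_+,$$

where $\log\cos$ is real on the imaginary axis. Then $W_0(0)=1$ and $W_0'=i\gamma_p^{-1}\cos^{-p}$. Define

$$\Delta:=\{u+iv:|u|<\pi/2,\ v\le\log\cos u\},\qquad\Omega:=\mathbb C\setminus\bigcup_{k\in\mathbb Z}(kp\pi+\Delta).$$

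The sets $kp\pi+\Delta$ are disjoint, and $\Omega$ is a domain containing $\mathbb C_+$. The curve $\partial\Delta$ is the image of the line $1+i\mathbb R$ under $-i\log$.

**Lemma 3** *A branch $L_0$ of $-i\log W_0$ maps $\mathbb C_+$ conformally onto $\Omega$ and takes the interval $|s-k\pi|<\pi/2$ onto $kp\pi+\partial\Delta$. The difference $L_0(s)-ps$ is a holomorphic function of $e^{2is}$ in the unit disc.*

*Proof* The function $H_0:=W_0\cos^p$ is $\pi$-periodic. It tends to $1/(p\gamma_p)$ at $i\infty$ and to $0$ at the zeros of the cosine. On $(-\pi/2,\pi/2)$, the function $W_0$ traverses the whole line $1+i\mathbb R$. Thus $H_0$ is bounded and has real part $|\cos|^p$ on $\mathbb R$, so $\operatorname{Re}H_0>0$ in $\mathbb C_+$. Using principal logarithms, put

$$L_0(s):=ps-i\log H_0(s)+ip\log\frac{1+e^{2is}}2.$$

The boundary correspondence and the last assertion follow from this formula.

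A holomorphic function on a convex domain whose derivative has positive real part is injective. This applies to $L_0$, since $L_0'=1/(\gamma_pH_0)$. Also, $L_0(s)\to\infty$ as $s$ tends to infinity or to a zero of the cosine. Hence the boundary of the image is $\partial\Omega$, and the image is $\Omega$. □

Let $\Sigma_\pm:=\{z:|z|>r,\ |\arg(\pm z)|<3\pi/4\}$.

**Theorem 2** (Normal form) *Let $f$ be extremal with index $m$. For large $r$ there are $\theta\in\mathbb R$ and holomorphic functions $\zeta_\pm$ on $\Sigma_\pm$, real on the real axis, such that*

$$f=\left(\frac{\gamma_pR}{\zeta_\pm'}\right)^{1/p}\cos\zeta_\pm,\qquad\zeta_\pm(z)=z+\theta\mp\frac{m\pi}p+O(1/z)\quad\text{in }\Sigma_\pm.\tag{6}$$

*The root is positive on the real axis. In $\Sigma_+\cap\Sigma_-$ we have*

$$\zeta_-(z)-\zeta_+(z)=\frac{2m\pi}{p}+O(e^{-|\operatorname{Im}z|}).\tag{7}$$

*Proof* The construction will work in the sectors $|\arg(\pm z)|<\pi-\varepsilon$ for every $\varepsilon>0$, so we may shrink sectors when estimating derivatives. On $D_r$ define

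$$L:=-i\big(\log(H/R)+\log R-p\log f\big),$$

where the first logarithm is principal and $\arg R=0$ on the positive axis. Then $e^{iL}=W$ and $L'=R/H$. By Lemma 2, $L$ is injective on convex subdomains of $D_r$, and $L(z)\sim pz$ nontangentially.

We first find the boundary values. Between consecutive zeros of $f$ beyond $\pm r$, write $H/|f|^p=1+i\psi$ with $\psi$ real. By (5), $\psi'=R/|f|^p$, so $\psi$ increases from $-\infty$ to $+\infty$. On this interval $\arg f=-k\pi$ for an integer $k$, which increases by one when a zero is passed from left to right. On the negative axis, $\arg R=-2m\pi$. Thus $L$ maps the interval onto

$$kp\pi+\partial\Delta\quad\text{if it is positive},\qquad -2m\pi+kp\pi+\partial\Delta\quad\text{if it is negative}.\tag{8}$$

At each of these zeros $s$, equation (5) gives $|W|\asymp|z-s|^{1-p}$, so $\operatorname{Im}L\to-\infty$.

Next we claim that $\operatorname{Re}L\to+\infty$ as $z\to\infty$ with $0<\arg z\le\pi/4$. This holds on the ray $\arg z=\pi/4$, and $\operatorname{Re}L$ increases along horizontal lines. It therefore suffices to consider $z=x+iy$ in a fixed strip $0<y<y_0$. We have $\operatorname{Re}L=-p\arg f+O(1)$, and Hadamard's factorization gives

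$$-\partial_x\arg f(z)=\sum_{f(s)=0}\frac{\operatorname{Im}(z-s)}{|z-s|^2}.$$

Integrate from $r+iy$ to $x+iy$. The finitely many nonreal zeros contribute a bounded amount. Every real zero contributes a positive amount, which is at least $\pi/2$ if the zero lies in $[r+y_0,x-y_0]$. The claim follows.

On the quadrant $\{x>r,\ y>0\}$ the map $L$ is injective, so the image of the quadrant avoids the curves $kp\pi+\partial\Delta$ for all large $k$. This image is connected and meets $\mathbb C_+$, so it also avoids $kp\pi+\Delta$ for these $k$. By the claim and the nontangential asymptotics, $L(z)\in\Omega$ for all large $z$ with $0<\arg z<\pi-\varepsilon$. In the same way, $L(z)+2m\pi\in\Omega$ for all large $z$ with $\varepsilon<\arg z<\pi$. We may now define

$$\zeta_+:=L_0^{-1}\circ L,\qquad\zeta_-:=L_0^{-1}\circ(L+2m\pi).\tag{9}$$

By the boundary behaviour of $L$ and Lemma 3, $\operatorname{Im}\zeta_\pm\to0$ at the real axis. Both functions therefore extend by reflection.

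Differentiating $W=W_0\circ\zeta_\pm$ gives $|f|^p|\zeta_\pm'|=\gamma_pR|\cos\zeta_\pm|^p$ on the real axis, where $\zeta_\pm'>0$. On the interval in (8), both $f$ and $\cos\zeta_\pm$ have the sign $(-1)^k$. This proves the first identity in (6) on the real axis, and hence by analytic continuation.

It remains to prove the estimates. Lemma 3 and (9) give $\zeta_\pm\sim z$ nontangentially, and then (7). The function $\zeta_+$ is injective in a right half-plane, so Koebe's growth theorem gives $\zeta_+=O(|z|^2)$ for $|\arg z|\le\pi/4$. By the Phragmén–Lindelöf principle, $\zeta_+\sim z$ in this sector too. The same holds for $\zeta_-$ on the left.

Let $u:=\zeta_\pm-z\pm m\pi/p$ for $\pm\operatorname{Re}z>0$. Then $u=o(z)$. By (7), its jumps across the two imaginary half-axes extend to exponentially small holomorphic functions in sectors about these half-axes. The Cauchy integral of the jumps is $O(1/z)$, as one sees by turning the rays of integration away from $z$ (this is the Cauchy–Heine transform [1]). Subtracting it from $u$ leaves a function that is holomorphic for large $|z|$ and is $o(z)$. Hence $u=\theta+O(1/z)$, with $\theta$ real. Together with (7), this proves (6). □

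**Corollary 3** (Decay of the minimizer) *As $x\to\pm\infty$,*

$$f(x)=(\gamma_p\rho)^{1/p}|x|^{-2m/p}\left(\cos\left(x+\theta\mp\frac{m\pi}p\right)+O(1/|x|)\right).$$

*In particular, $f\in L^s(\mathbb R)$ if and only if $s>p/(2m)$.*

The two charts in (9) are glued by a rule that depends only on $p$ and $m$. This leads to a representation of the minimizer itself through the kernel.

**Theorem 4** (Representer theorem with one kernel section) *Two extremal functions $f,\tilde f\in\mathbb E^p$ have the same index if and only if*

$$f(z)=a(z)\tilde f(b(z))\quad\text{for large }|z|,\tag{10}$$

*where $a(z)$ and $b(z)-z$ are holomorphic at infinity and real on the real axis, and $a(\infty)>0$. In particular, every extremal function of index $1$ has, for large $|z|$, the form*

$$f(z)=\left(\frac{\pi R(z)b(z)^2}{b'(z)}\right)^{1/p}\frac{G(0,b(z))}{\sqrt{G(0,0)}}.$$

*Proof* By Corollary 3, (10) forces the indices to agree. Conversely, suppose that they agree, and mark the objects attached to $\tilde f$ with a tilde. By (6), the functions $b_\pm:=\tilde\zeta_\pm^{-1}\circ\zeta_\pm=z+O(1)$ are defined in slightly smaller sectors.

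In the upper overlap, (9) gives $\tilde L(b_+)=L=\tilde L(b_-)$. Since $\tilde L$ is injective in a half-plane $\operatorname{Im}z>r$, we get $b_+=b_-$ there. By reflection they also agree in the lower overlap. They thus define a single function $b$ with $b(z)-z$ holomorphic at infinity. Now (6) yields (10) with

$$a=\left(\frac{R}{b'\,(\tilde R\circ b)}\right)^{1/p}.$$

The expression under the root is holomorphic at infinity, with value $\rho/\tilde\rho>0$. Taking $\tilde f=G(0,\cdot)$ gives the last formula. □

**Proposition 5** (The generic index) *The minimal norm interpolant has index $1$ for an open dense set of data $(\mathbf x,\mathbf y)$. The same holds for the minimizer of (1) with the square loss and $\phi(t)=t^2$.*

*Proof* Let $1/p+1/q=1$, let $\delta_x$ denote evaluation at $x$, and set $F(\mathbf x,\mathbf c):=\|\sum_jc_j\delta_{x_j}\|^q/q$ for distinct nodes and $\mathbf c\ne0$. The dual of $\mathbb E^p$ is uniformly smooth, and the solution $f$ of (2) is the gradient of $\|\cdot\|^q/q$ at $\sum_jc_j\delta_{x_j}$. Hence $f$ depends continuously on $(\mathbf x,\mathbf c)$, and

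$$qF=\sum_jc_jf(x_j),\qquad\partial F/\partial x_j=c_jf'(x_j).$$

By (3), the index is $1$ exactly when the continuous function $\kappa(\mathbf x,\mathbf c):=\sum_jc_j(f(x_j)+px_jf'(x_j))$ is nonzero. Moreover,

$$\frac d{d\tau}\Big(\tau^{q/p}F(\tau\mathbf x,\mathbf c)\Big)=\frac{\tau^{q/p-1}}p\,\kappa(\tau\mathbf x,\mathbf c).$$

The differentiated quantity is $1/q$ times the $q$th power of the norm of $\sum_jc_j\delta_{x_j}$ on $\mathbb E^p_\tau$. It increases strictly with $\tau$, because by Lemma 1 a norming function has type exactly $\tau$. So $\kappa\ne0$ on an open dense set.

For interpolation, $y_j=f(x_j)$. For the square loss, the characterization equation [14, Theorem 8] reads $y_j=f(x_j)+\lambda\|f\|^{2-p}c_j$. In both cases, existence and uniqueness of the minimizer make $(\mathbf x,\mathbf c)\mapsto(\mathbf x,\mathbf y)$ a continuous bijection onto the data with $\mathbf y\neq0$. It is a homeomorphism by invariance of domain. □

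## 5 Differential transcendence

A function $f$ is *differentially algebraic* if $P(z,f,f',\dots,f^{(N)})\equiv0$ for some nonzero complex polynomial $P$, and *differentially transcendental* otherwise. The former class contains the elementary, Bessel, hypergeometric, elliptic and Painlevé functions. It is closed under arithmetic operations, composition, inversion and integration.

**Theorem 6** (No closed form) *If $1<p<\infty$ and $p\ne2$, then every extremal function in $\mathbb E^p$ is differentially transcendental. This applies to every nonzero minimizer of (1) and to every section of the kernel $G$.*

The idea is that a differential equation cannot have too many symmetries. It goes back to Hölder's theorem on the gamma function [8]; for its relation to the gluing of sectorial charts, see Casale [5]. We shall show that a differential equation would force $\tan^2\zeta_+$ to be meromorphic in the whole plane, and then exclude this by counting zeros and poles.

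Throughout this section, $p\neq2$. Let $Z$ be the discrete set consisting of the zeros of $f$ and the zeros and poles of $R$. A *phase* is a holomorphic germ $\eta$ at a point of $\mathbb C\setminus Z$ such that $\cos\eta\ne0$ and

$$\eta'\cos^{-p}\eta=cRf^{-p}\tag{11}$$

for some constant $c\ne0$. Both $\zeta_+$ and $\zeta_-$ are phases throughout

$$U:=\{z:|z|>r,\ |\arg z-\pi/2|<\pi/8\}.$$

In the next four lemmas, $\zeta$ denotes either of them. Any phase at a point of $U$ can be written locally as $\sigma\circ\zeta$. For a polynomial $P$ we abbreviate $P[\eta]:=P(z,\eta',\dots,\eta^{(N)})$, and we let $\mathcal A_\zeta$ be the algebra of all functions $P[\zeta]$.

**Lemma 4** *If $A\in\mathcal A_\zeta$ decays exponentially as $z\to\infty$ in $U$, then $A\equiv0$. Consequently, $P[\zeta_+]\equiv0$ if and only if $P[\zeta_-]\equiv0$.*

*Proof* By (6), $A$ is holomorphic and of polynomial growth in a closed right or left half-plane. If $A\not\equiv0$, then $\log|A|$ is integrable against $dy/(1+y^2)$ on the boundary line. The upper end of this line lies in $U$, so exponential decay is impossible. By (7), the difference $P[\zeta_+]-P[\zeta_-]$ decays exponentially in $U$, which gives the second assertion. □

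**Lemma 5** (a) *A phase $\eta$ can be continued as a phase along any polygonal path in $\mathbb C\setminus Z$, after arbitrarily small changes of the path to avoid finitely many branch points. Near such a point $z_1$ we have $|1+\tan^2\eta|\asymp|z-z_1|^{2/p}$.*

(b) *A phase $\sigma\circ\zeta$ at a point of $U$ can be continued within $U$ so that $\sigma$ becomes holomorphic in a half-plane $\operatorname{Im}s>M$, with*

$$\sigma'(s)=e^{i\nu s}\Phi(e^{ips},e^{2is}).\tag{12}$$

*Here $\nu\in\{0,p\}$, and $\Phi$ is holomorphic and nonzero at $(0,0)$.*

*Proof* Put $T:=\tan\eta$, and use a primitive $w$ of $cRf^{-p}$ as a local coordinate. Then (11) becomes

$$dT/dw=(1+T^2)^{1-p/2}.\tag{13}$$

The branches of the right side differ by unimodular factors. We claim that there is $\delta>0$ with the following property. In the disc of radius $\delta$ about its initial point, a solution with initial value $T_1\ne\pm i$ either is holomorphic and omits $\pm i$, or satisfies

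$$u(T)=(w-w_1)^{2/p},\tag{14}$$

where $u$ is a local coordinate vanishing at $i$ or at $-i$.

Indeed, near $\pm i$ the function $(1+T^2)^{p/2-1}$ has a primitive $u(T)^{p/2}$. This gives (14) when $T_1$ is close to $\pm i$. For all other $T_1$, the right side of (13) is holomorphic on a disc about $T_1$ that avoids $\pm i$ and has radius comparable to $1+|T_1|$. It is $O(1+|T_1|)$ there because $p>1$, so Cauchy's existence theorem gives a uniform radius. This proves the claim. Dividing the path into pieces on which $w$ varies by less than $\delta$ proves (a).

In $U$ we may take $w$ to be a constant multiple of $W_0(s)$, where $s=\zeta(z)$. By Lemma 3, $w$ is $e^{ips}$ times a nonvanishing power series in $e^{2is}$. By (a), we may continue the phase within $U$ to a point beyond which $|w|<\delta/2$, and apply the claim there. If $w=0$ is not a branch point, then further up $\eta$ is a holomorphic function of $w$ near $0$, with nonzero derivative. This gives (12) with $\nu=p$. Otherwise (14) holds with $w_1=0$. Since $e^{\pm2i\eta}$ is a local coordinate at $T=\pm i$, the function $\sigma(s)\mp s$ is then a power series in $e^{2is}$. This gives (12) with $\nu=0$. □

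**Lemma 6** *Let $\sigma\circ\zeta$ be a phase at a point of $U$. Suppose that a finite sum $\sum_kA_k(z)M_k(\zeta(z))$ vanishes identically, where $A_k\in\mathcal A_\zeta$ and the $M_k$ are polynomials in $1/\sigma',\sigma',\sigma'',\dots$. Then $\sum_kA_k(z)M_k(s)=0$ for independent variables $z$ and $s$.*

*Proof* We may assume that the $M_k$ are linearly independent over $\mathbb C$, and must show that every $A_k$ vanishes. Continue $\sigma$ as in Lemma 5(b). For large $\operatorname{Im}s$, each $M_k$ is then an absolutely convergent series of exponentials $e^{i\nu s}$, with real exponents tending to $+\infty$. After a constant change of basis, $M_k(s)\sim e^{i\nu_ks}$ with $\nu_1<\nu_2<\cdots$. All the $A_k$ have polynomial growth, so the relation forces the first nonzero $A_k$ to decay exponentially in $U$. This contradicts Lemma 4. □

**Lemma 7** *Let $\xi$ be a phase at a point of $U$. Suppose that $\zeta'/\xi'$ satisfies a nontrivial homogeneous linear differential equation with coefficients in $\mathcal A_\zeta$. Then $\xi'=\pm\zeta'$ and $\tan\xi=\pm\tan\zeta$.*

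*Proof* Write $\xi=\sigma\circ\zeta$ and $X:=1/\sigma'$, so that $\zeta'/\xi'=X\circ\zeta$. By the chain rule, $\sum_kA_k(z)X^{(k)}(\zeta(z))=0$ with $A_k\in\mathcal A_\zeta$ not all zero. Lemma 6 allows us to freeze $z$ in the coefficients. Thus $X$ satisfies a nontrivial linear equation with constant coefficients, and extends to an entire function of exponential type.

By (11), $\sigma'\cos^{-p}\sigma$ is a constant multiple of $\cos^{-p}s$. For $Y:=\tan\sigma$, differentiation gives

$$Y=X'/p+X\tan s,\qquad XY'=1+Y^2.\tag{15}$$

In particular, $Y$ extends to a nonconstant meromorphic function on $\mathbb C$.

Suppose that $X(s_0)=0$. By (15), $Y$ is holomorphic at $s_0$ and $\omega:=Y(s_0)=\pm i$. Moreover, $\omega=X'(s_0)/p$ if $\cos s_0\ne0$, and $\omega=(1/p-1)X'(s_0)$ otherwise. Hence

$$\frac{Y'}{Y-\omega}=\frac{Y+\omega}{X}$$

has residue $2/p$ or $2/p-2$ at $s_0$. This residue is the order of a zero of $Y-\omega$. But neither number is a positive integer, as $p>1$ and $p\ne2$.

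So $X$ has no zeros, and $X(s)=Ce^{ds}$ for constants $C,d$. Eliminating $Y$ from (15) gives

$$XX''-X'^2/p+pX^2-p+(p-2)XX'\tan s=0.$$

The poles of $\tan s$ force $d=0$. Then $X=\pm1$ and $Y=\pm\tan s$. □

*Proof of Theorem 6* Assume that $f$ is differentially algebraic, so that the field $\mathbb C(z,f,f',\dots)$ has finite transcendence degree. Put $T:=\tan\zeta_+$. By (11),

$$\zeta_+''=\left(\frac{R'}R-p\frac{f'}f\right)\zeta_+'-p\,\zeta_+'^{\,2}T,\qquad T'=\zeta_+'(1+T^2).$$

Adjoining $\zeta_+'$ and $T$ thus gives a field of finite transcendence degree that is closed under differentiation. Hence $P[\zeta_+]=0$ for some nonzero polynomial $P$, which we choose of least total degree. Let $P_k$ be its partial derivative with respect to the variable $\eta^{(k)}$. By minimality, the $P_k[\zeta_+]$ are not all zero.

*Step 1: linearization.* Let $\eta=\sigma\circ\zeta_+$ be a phase at a point of $U$ with $P[\eta]=0$. For a small constant $\varepsilon$, the chain rule gives

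$$P[\sigma(\zeta_++\varepsilon)]=\sum_kA_k(z)M_k(\zeta_+(z)+\varepsilon),$$

where $A_k$ and $M_k$ are as in Lemma 6 and do not depend on $\varepsilon$. The sum vanishes for $\varepsilon=0$, and so by Lemma 6 for all small $\varepsilon$. Differentiating at $\varepsilon=0$ yields

$$\sum_kP_k[\eta]\,\big(\eta'/\zeta_+'\big)^{(k)}=0.\tag{16}$$

*Step 2: behaviour at infinity.* By Lemma 4, $P[\zeta_-]=0$ and the $P_k[\zeta_-]$ are not all zero. Use (16) with $\eta=\zeta_-$, and then Lemma 7 with $\zeta=\zeta_-$ and $\xi=\zeta_+$. As both derivatives tend to $1$, we get $\zeta_+'=\zeta_-'$ in $U$. By reflection, this holds in both components of $\Sigma_+\cap\Sigma_-$. Thus $\zeta_+'$ is holomorphic at infinity, with value $1$.

*Step 3: continuation to the plane.* Let $\eta$ be a phase obtained by continuing $\zeta_+$ along a path that starts and ends in $U$. Then $P[\eta]=0$, so (16) holds. By Lemma 5(a), we can continue this identity along a path so close to the reversed one that $\eta$ returns to $\zeta_+$. Meanwhile $\zeta_+$ becomes some phase $\xi$. Lemma 7 gives $\tan^2\xi=\tan^2\zeta_+$. Continuing forward again, we obtain $\tan^2\zeta_+=\tan^2\eta$.

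Any two continuations of $\zeta_+$ to the same point can be carried back to $U$ together, along a path close to the reverse of the first. It follows that $T^2$ is single-valued. Since $2/p$ is not an integer, the branch points of Lemma 5(a) cannot occur. Therefore $T$ continues holomorphically along every path in $\mathbb C\setminus Z$, omits $\pm i$, and is determined up to sign.

For $z_0\in Z$, the function $v\mapsto T(z_0+v^2)$ is single-valued in a punctured disc and omits $\pm i$ and $\infty$. By Picard's theorem it is meromorphic at $v=0$. Hence $T^2$ is meromorphic in $\mathbb C$. So are the squares of

$$g:=\frac{T'}{1+T^2},\qquad a:=f\sqrt{1+T^2}.$$

The function $g$ continues $\zeta_+'$, so by Step 2 its square is rational and equals $1$ at infinity. By (6) and continuation, $|a|^p|g|=\gamma_p|R|$. Thus $a^2$ is rational and vanishes at infinity.

*Step 4: counting orders.* At a point $z_0\in\mathbb C$, let $\alpha,\beta\in\frac12\mathbb Z$ be the orders of $a$ and $g$, and let $d\geq0$ be the order of $f$. Step 3 and (3) give

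$$p\alpha+\beta=\operatorname{ord}_{z_0}R\in\{-2,-1,0,\dots\},\qquad\sum_{z_0}\alpha<0,\qquad\sum_{z_0}\beta=0.\tag{17}$$

There are three possibilities at $z_0$.

1. If $T(z_0)=\pm i$, then $\beta=-1$ and $\alpha>0$.
2. If $T$ has a pole of order $\mu\in\{\frac12,1,\frac32,\dots\}$, then $\beta=\mu-1$ and $\alpha=d-\mu$.
3. Otherwise $\beta\ge-\frac12$ and $\alpha=d\ge0$.

Suppose that $p>2$, and let $z_0$ be a double pole of $R$. By (3), $d=0$. Since $p\alpha+\beta=-2$, we are in case 2 with $\mu=1/(p-1)$. This forces $p=3$ and $\mu=\frac12$. Then $T$ has a simple pole in the variable $v=\sqrt{z-z_0}$, so

$$\sqrt{1+T^2}\,dT=\pm\left(T+\frac1{2T}+\cdots\right)dT$$

has a nonzero residue at $v=0$. By (11), this differential is a constant multiple of $Rf^{-3}dz$. But (3) shows that $Rf^{-3}$ has residue zero at $z_0$, a contradiction.

Suppose finally that $1<p<2$. We claim that at every point

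$$\beta+(2-p)\alpha\ge0.\tag{18}$$

If $\alpha<0$, we are in case 2. When $d\ge1$ we have $\beta\ge-\alpha$, which implies (18). When $d=0$, the order of $R$ is $-1-(p-1)\mu<-1$, so it equals $-2$. Then $(p-1)\mu=1$, and (18) holds with equality.

If $\alpha\ge0$, only $\beta=-1$ and $\beta=-\frac12$ need attention. In both cases $\alpha>0$, by case 1 and by (17) respectively. Put $l:=\alpha/|\beta|$. Then $2l$ is an integer, and by (17) so is $pl$. Hence $(2-p)l$ is a positive integer, and (18) follows.

Summing (18) over all points contradicts (17). The proof is complete. □

Step 4 uses that the samples are point values, and the theorem fails for the generalized sample data of [14, Theorem 4]. Indeed, the Fourier transform of $(\sin t/t)^3$ is a quadratic polynomial on $[-1,1]$, which gives

$$\int_{\mathbb R}h(t)\left(\frac{\sin t}t\right)^3dt=\frac\pi4\big(3h(0)+h''(0)\big),\qquad h\in\mathbb E^4.$$

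Thus the elementary function $\sin z/z$ has minimal norm in $\mathbb E^4$ among the functions with the same value and second derivative at $0$.

## 6 Conclusion

We have described, outside a disc, the minimizers of regularized learning in $\mathbb E^p_\tau$ for arbitrary real samples. A single integer classifies them there up to an analytic change of variable and amplitude, and the generic minimizer is equivalent to one kernel section. Among the exponents $1<p<\infty$, only $p=2$ admits a nonzero minimizer that satisfies an algebraic differential equation. The even integers $p\geq4$, which [14] singles out for algebraic treatment of the coefficients, are no exception.

The derivation of (4) requires the minimizer to be real on the real line, and we have not treated complex data. Theorem 6 also leaves open whether the minimizers can be expressed through other differentially transcendental functions, such as the gamma function.
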